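\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Statistical Robustness of Learning Estimators without Strong Regularity:\\
the H\"older Exponent under the Polyak--{\L}ojasiewicz Condition}
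\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xu and Sun \cite{ZXS24} show that the law of a kernel learning estimator is Lipschitz continuous in the data distribution when the solution is strongly regular. Motivated by their work, we ask how much of this robustness survives when solutions are not isolated. We consider expected risks on a Hilbert space which have Lipschitz gradients and satisfy the Polyak--{\L}ojasiewicz inequality with condition number $\kappa$. Every stationary point is then a global minimizer, and the solution set is Lipschitz continuous in the distribution. We prove that, nevertheless, the best H\"older exponent of statistical robustness that an estimator can guarantee is of order $1/\kappa$. The gradient flow attains the exponent $1/(1+\kappa)$. For a suitable cost function no estimator, randomized or not, attains more than $C/\kappa$, and an estimator of accuracy $\epsilon$ must have Lipschitz modulus $\epsilon^{-\Omega(\kappa)}$. We then give an example in which the data take only three values. There, no continuous branch of solutions has a uniformly bounded influence function, and no branch can be estimated uniformly from $N$ samples at a rate faster than $N^{-C/\kappa}$, although the solution set is estimated at the rate $N^{-1/2}$. Lipschitz robustness is restored when the Hessian is Lipschitz continuous. The lower bounds rest on the construction of a Polyak--{\L}ojasiewicz function whose minimizers form a fractal helix.
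\end{abstract}

\section{Introduction}

A learning estimator is computed from perceived data, which may differ from the real data through measurement errors, contamination or a shift of distribution. One therefore wants the law of the estimator to depend stably on the distribution generating the sample. This requirement goes back to Hampel \cite{Ham71} and is known as statistical robustness. Steinwart and Christmann \cite[Chapter 10]{StC08} and Hable and Christmann \cite{HaC11} study it for support vector machines. Guo and Xu \cite{GuX21} quantify it by a Lipschitz estimate under the Kantorovich metric, and Guo et al.~\cite{GXZ23} establish such estimates for the optimal value of empirical risk minimization in a reproducing kernel Hilbert space (RKHS).

Zhang et al.~\cite{ZXS24} pass from the optimal value to the solution. Their Lipschitz estimates require either a strongly convex regularized risk, or a cost with Lipschitz second derivative together with a continuous branch of solutions that is strongly regular in the sense of Robinson \cite{Rob80}. They suggest relaxing strong regularity. The issue matters because strong regularity forces solutions to be isolated, whereas an overparameterized model has a continuum of them.

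For such models the standard substitute is the Polyak--{\L}ojasiewicz (P\L) inequality \cite{Pol63}, see Karimi et al.~\cite{KNS16} and Liu et al.~\cite{LZB22}. It yields linear convergence of gradient descent and Lipschitz continuity of the solution \emph{set}. An estimator, however, has to choose a point of that set. Charles and Papailiopoulos \cite{ChP18} derive stability bounds under the P\L\ inequality, and for uniform stability they add an assumption that ties together the minimizers chosen for neighbouring samples. Rebjock and Boumal \cite{ReB25} and Boumal et al.~\cite{BCR26} show that the minimizers of a sufficiently smooth P\L\ function form a manifold. The lower bounds that we know of concern the number of iterations (Yue et al.~\cite{YFL23}), the reproducibility of convex optimization (Ahn et al.~\cite{Ahn22}), or the instability of a particular algorithm (for instance \cite{VSSK26}). They leave open how robust the \emph{best} choice of a minimizer can be.

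In this paper we answer the question, up to an absolute constant in the exponent, for costs with Lipschitz gradient. Let $\kappa$ be the P\L\ condition number. The contributions are the following.

First, we show that the limit of the gradient flow is statistically robust with H\"older exponent $1/(1+\kappa)$ for every sample size (Theorem~\ref{t:upper}). If the Hessian is Lipschitz continuous, then the exponent is $1$ and strong regularity is not needed (Theorem~\ref{t:smooth}). These results use standard arguments and serve as the benchmark.

Second, we prove the main result: for a suitable cost, no estimator attains an exponent larger than $C_0/\kappa$, where $C_0$ is an absolute constant (Theorem~\ref{t:lower}). The estimator may be randomized and inexact, and may use unlimited data and computation. Thus under the P\L\ inequality the condition number enters the \emph{exponent} of the robustness estimate, whereas under strong convexity it only enters the constant.

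Third, we show that an obstruction is already present for data with three possible values (Theorem~\ref{t:three}). Every continuous branch of solutions then has unbounded sensitivity to single data perturbation. Moreover, the best worst-case rate at which an estimator can converge to a minimizer is $N^{-\Theta(1/\kappa)}$, even though the statistician is free to decide which minimizer to estimate.

The lower bounds come from a function with condition number $O(1/\alpha)$ whose minimizers form a helix with H\"older exponent $\alpha$ (Proposition~\ref{p:helix}). The data translate the helix along its axis. As a set it moves slowly, but a selection that stays bounded has to slide along it and inherits its roughness. The helix is a screw line of the type studied by von Neumann and Schoenberg \cite{vNS41}. We also use the regularization of Lasry and Lions \cite{LaL86}, and the description of gradients of distance functions by averages of nearest points, as in Chazal et al.~\cite{CCL09}. The new difficulty is to exclude all other nearly critical points, at every scale, with the right dependence on $\alpha$.

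Section~\ref{s:model} sets up the model and Section~\ref{s:upper} gives the upper bounds. Sections~\ref{s:all} and~\ref{s:single} treat the lower bounds, and Section~\ref{s:conclusion} discusses what remains open. The key proposition is proved in the appendices.

\section{Problem statement and preliminaries}\label{s:model}

\subsection{The expected risk minimization model}

Let $\cH$ be a separable real Hilbert space, let $(Z,d)$ be a complete separable metric space of finite diameter $D_Z$, and let $\mathscr P(Z)$ be the set of Borel probability measures on $Z$. We consider
\begin{equation}\label{eq:problem}
\min_{f\in\cH}\ R_P(f):=\bbe_P[c(z,f)],
\end{equation}
where the cost $c$, which includes any regularization term, is measurable and $c(\cdot,0)$ is bounded. We write $S_P$ for the set of minimizers and $\Delta_P(f):=R_P(f)-\inf R_P$ for the excess risk.

\begin{assumption}\label{a:main}
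The function $c(z,\cdot)$ is differentiable, and for some $\kappa\ge1$ the following hold for all $z,z'\in Z$, $f,f'\in\cH$ and $P\in\mathscr P(Z)$.
\begin{itemize}
\item[\rm(C1)] $\|\nabla c(z,f)-\nabla c(z',f')\|\le d(z,z')+\|f-f'\|$.
\item[\rm(C2)] $\Delta_P(f)\le\frac{\kappa}{2}\|\nabla R_P(f)\|^2$.
\item[\rm(C3)] $\Delta_P(0)\le1$.
\end{itemize}
\end{assumption}

Condition (C2) is the P\L\ inequality. It holds when $R_P$ is $\kappa^{-1}$-strongly convex, but it requires neither convexity nor uniqueness. The unit constants in (C1) and (C3) fix the scales of $c$, $f$ and $z$.

\subsection{Data perturbation}

For two probability measures on $Z$ or on $\cH$, the Kantorovich distance $\dK$ is the infimum, over all couplings, of the expected distance between the two coordinates. It may be infinite. Condition (C1) gives
\begin{equation}\label{eq:grad}
\|\nabla R_P(f)-\nabla R_Q(f)\|\le\dK(P,Q),\qquad\forall f\in\cH.
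\end{equation}
An \emph{estimator} with sample size $N$ is a Markov kernel from $Z^N$ to $\cH$. We denote by $\nu_P$ its law when the sample is iid with distribution $P$, and by $P_N$ the empirical measure. A \emph{selection} is any map $T:\mathscr P(Z)\to\cH$ with $T(P)\in S_P$ for all $P$.

\begin{definition}[Accuracy and modulus of robustness]
An estimator is $\epsilon$-accurate if $\nu_P\{f:\dist(f,S_P)\le\epsilon\}\ge3/4$ for every $P\in\mathscr P(Z)$. Its modulus of statistical robustness is
\[
\varpi(\delta):=\sup\{\dK(\nu_P,\nu_Q):\ \dK(P,Q)\le\delta\}.
\]
\end{definition}

The quantitative statistical robustness of \cite{GuX21,ZXS24} is the estimate $\varpi(\delta)\le L\delta$.

\subsection{The gradient flow}

We recall the classical argument of Polyak and {\L}ojasiewicz, see \cite{Pol63,KNS16}.

\begin{lemma}\label{l:flow}
Under Assumption~\ref{a:main}, every solution of $\dot f_t=-\nabla R_P(f_t)$ converges to a point $f_\infty\in S_P$, and $\|f_t-f_\infty\|\le\sqrt{2\kappa\Delta_P(f_0)}\,e^{-t/\kappa}$.
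\end{lemma}

\noindent\textbf{Proof.} Put $\Delta_t:=\Delta_P(f_t)$, so that $\dot\Delta_t=-\|\dot f_t\|^2$. By (C2), $\dot\Delta_t\le-2\Delta_t/\kappa$, and $\frac{d}{dt}\sqrt{\Delta_t}\le-\|\dot f_t\|/\sqrt{2\kappa}$ while $\Delta_t>0$. So the length of the trajectory after time $t$ is at most $\sqrt{2\kappa\Delta_t}\le\sqrt{2\kappa\Delta_0}\,e^{-t/\kappa}$. \eop

In particular, $\dist(f,S_P)\le\sqrt{2\kappa\Delta_P(f)}\le\kappa\|\nabla R_P(f)\|$. Hence an estimator with small excess risk is accurate, and by \eqref{eq:grad} the solution set is Lipschitz continuous:
\begin{equation}\label{eq:hausdorff}
\sup_{f\in S_Q}\dist(f,S_P)\le\kappa\,\dK(P,Q).
\end{equation}

\section{Quantitative statistical robustness}\label{s:upper}

Let $f^P_t$ be the gradient flow of $R_P$ started at $0$, and let $T_0(P):=f^P_\infty$. We distinguish two cases according to the smoothness of the cost.

\subsection{Cost function has a Lipschitz gradient}

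\begin{theorem}[H\"older robustness of the gradient flow]\label{t:upper}
Let Assumption~\ref{a:main} hold and $\beta:=1/(1+\kappa)$. Then the following assertions hold.
\begin{itemize}
\item[\rm(i)] $\|T_0(P)-T_0(Q)\|\le4\sqrt\kappa\,\dK(P,Q)^\beta$ for all $P,Q$.
\item[\rm(ii)] For every $N$, the estimator $T_0(P_N)$ satisfies $\varpi(\delta)\le4\sqrt\kappa\,\delta^\beta$.
\item[\rm(iii)] $\bbe\|T_0(P_N)-T_0(P)\|\le4\sqrt\kappa\,(D_Z/\sqrt N)^\beta$ for all $P$ and $N$.
\item[\rm(iv)] For $\epsilon\in(0,1]$ and all large $N$, there is an $\epsilon$-accurate estimator with $\varpi(\delta)\le(3\sqrt\kappa/\epsilon)^\kappa\delta$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.} By (C1) and Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
\|f^Q_t-f^P_t\|\le\int_0^te^{t-s}\|\nabla R_Q(f^P_s)-\nabla R_P(f^P_s)\|\,ds.
\end{equation}

Part (i). Let $\delta:=\dK(P,Q)>0$. By \eqref{eq:grad}, \eqref{eq:gronwall} and Lemma~\ref{l:flow}, we have $\|T_0(P)-T_0(Q)\|\le\delta(e^t-1)+2\sqrt{2\kappa}\,e^{-t/\kappa}$. Choose $e^t=\max\{1,\delta^{-\kappa\beta}\}$.

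Part (ii). Draw $N$ independent pairs from an optimal coupling of $P$ and $Q$. Then $\bbe\,\dK(P_N,Q_N)\le\dK(P,Q)$. Apply Part (i) and Jensen's inequality.

Part (iii). For $Q=P_N$, the norm under the integral in \eqref{eq:gronwall} has expectation at most $D_Z/\sqrt N$, because $f^P_s$ is not random. Now argue as in Part (i).

Part (iv). Return $f_t^{P_N}$ with $e^t=(2\sqrt{2\kappa}/\epsilon)^\kappa$. The same coupling gives $\varpi(\delta)\le e^t\delta$. Also $\|f^P_t-T_0(P)\|\le\epsilon/2$ and $\bbe\|f_t^{P_N}-f^P_t\|\le e^tD_Z/\sqrt N\le\epsilon/8$ for large $N$. Markov's inequality gives the accuracy. \eop

\subsection{Cost function has a Lipschitz Hessian}

With one more derivative, trajectories stop separating near the solution set. This is the mechanism behind the differentiability of limit maps in \cite{Fal83,BCR26}. We give a direct proof in the form that we need.

\begin{theorem}[Lipschitz robustness without strong regularity]\label{t:smooth}
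Let Assumption~\ref{a:main} hold, and suppose that $\|\nabla^2c(z,f)-\nabla^2c(z',f')\|\le L_2(d(z,z')+\|f-f'\|)$. Then $T_0$ is Lipschitz continuous with a modulus $L$ depending only on $\kappa$ and $L_2$, and $T_0(P_N)$ satisfies $\varpi(\delta)\le L\delta$ for every $N$.
\end{theorem}

\noindent\textbf{Proof.} Here $C$ depends only on $\kappa$ and $L_2$. Since $\|T_0\|\le\sqrt{2\kappa}$, we may assume that $\delta:=\dK(P,Q)$ is small. Let $H:=\nabla^2R_P(f^P_\infty)$. Expanding (C2) at $f^P_\infty$ gives $0\preceq H\preceq\kappa H^2$, so the spectrum of $H$ lies in $\{0\}\cup[1/\kappa,1]$. Put $u_t:=f^Q_t-f^P_t$ and $b:=(\nabla R_Q-\nabla R_P)(f^Q_\infty)$. The map $\nabla R_Q-\nabla R_P$ is bounded by $\delta$ and is $L_2\delta$-Lipschitz. Lemma~\ref{l:flow} therefore gives
\begin{equation}\label{eq:lin}
\dot u_t=-Hu_t-b+q_t,\qquad\|q_t\|\le C\big[(e^{-t/\kappa}+\|u_t\|)\|u_t\|+\delta e^{-t/\kappa}\big].
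\end{equation}
Let $t_*:=\kappa\log(1/\delta)$. As long as $t\le t_*$ and $\|u_t\|\le1/t_*$, Gronwall's inequality yields $\|u_t\|\le C\delta t$. For small $\delta$ this bound thus holds on $[0,t_*]$, and $\|u_\infty\|\le\|u_{t_*}\|+C\delta\le C\delta t_*$. Letting $t\to\infty$ in \eqref{eq:lin}, we see that the component of $b$ in $\ker H$ has norm at most $C\delta^2t_*^2$. Consequently
\[
\|u_{t_*}\|=\Big\|\int_0^{t_*}e^{-(t_*-t)H}(q_t-b)\,dt\Big\|\le\kappa\delta+C\delta^2t_*^3+\int_0^{t_*}\|q_t\|\,dt\le C\delta,
\]
and so $\|u_\infty\|\le C\delta$. The bound on $\varpi$ follows by coupling. \eop

\section{Lower bound for all data perturbation}\label{s:all}

In view of \eqref{eq:hausdorff}, one might attribute the small exponent in Theorem~\ref{t:upper} to Gronwall's inequality, or to the choice of the gradient flow. We now show that it belongs to the problem. From here on $C$ denotes absolute constants, which may change from line to line.

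\subsection{Main result}

\begin{theorem}[Optimality of the order $1/\kappa$]\label{t:lower}
There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. For every $\kappa\ge2C_0$ there is a cost function satisfying Assumption~\ref{a:main}, with $Z$ the closed unit ball of a separable Hilbert space, such that every $\epsilon$-accurate estimator, of any sample size, satisfies
\begin{equation}\label{eq:lower}
\varpi(\delta)\ge c_0\,\delta^{C_0/\kappa}-\epsilon,\qquad\forall\delta\in(0,1].
\end{equation}
In particular, if $0<\epsilon\le c_0/2$ and $\varpi(\delta)\le L\delta$ for all $\delta$, then $L\ge\epsilon\,(c_0/(2\epsilon))^{\kappa/C_0}$.
\end{theorem}

Some comments are in order. The cost function depends on $\kappa$ only. If a sequence of $\epsilon_N$-accurate estimators, with $\epsilon_N\to0$, obeys a H\"older estimate uniformly in $N$, then by \eqref{eq:lower} its exponent is at most $C_0/\kappa$. Together with Theorem~\ref{t:upper}, this places the optimal worst-case exponent between $1/(1+\kappa)$ and $C_0/\kappa$. Likewise, the optimal Lipschitz modulus grows like $\epsilon^{-\Theta(\kappa)}$ as $\epsilon\downarrow0$.

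The data enter the cost linearly. Up to a constant factor and a term independent of $f$, the cost is $-f(z)$, for $f$ in the RKHS of the linear kernel, plus a penalty that does not depend on the data. All the nonconvexity is in this penalty.

\subsection{A P\L\ function with a fractal set of minimizers}

The next proposition is the core of the paper. We regard complex $L_2$ spaces as real Hilbert spaces.

\begin{proposition}\label{p:helix}
There are absolute constants $C_1\ge1$ and $c_1\in(0,1]$ such that, for every $\alpha\in(0,1/2]$ and $n\ge1$, one can find a separable complex space $\cY=L_2$ over a probability space, a random vector $\omega$ in $\R^n$ on that probability space, and a function
\[
E:[0,1]\times W\to[0,\infty),\qquad W:=\R\times\R^n\times\cY,
\]
with the following properties. We write $w=(t,x,y)$ and $\gamma(x):=e^{\ii\langle\omega,x\rangle}\in\cY$.
\begin{itemize}
\item[\rm(i)] $\|\gamma(x)-\gamma(x')\|\ge c_1\min\{1,\|x-x'\|\}^\alpha$.
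\item[\rm(ii)] $\nabla E$ is $C_1$-Lipschitz, and $E\le(C_1/\alpha)\|\nabla_wE\|^2$.
\item[\rm(iii)] $E(0,w)=0$ if and only if $t=0$ and $y=\gamma(x)$. Moreover $E(\sigma,w)\le E(0,w)$ and $E(1,0)=0$.
\item[\rm(iv)] $E(1,w)$ depends only on $(t,\|y\|)$. The difference $D(\sigma,w):=E(\sigma,w)-E(1,w)$ vanishes for $\|y\|\ge C_1$, and $\|\nabla D\|\le C_1$.
\item[\rm(v)] $E(\sigma,(t,x+h,\gamma(h)y))=E(\sigma,(t,x,y))$ for all $h\in\R^n$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:helix}. For $n=1$, the minimizers of $E(0,\cdot)$ form a curve of Hausdorff dimension at least $1/\alpha$, in contrast with the smooth case \cite{ReB25,BCR26}. As $\sigma$ increases to $1$, this curve thickens into a cylinder, and the function forgets the position $x$ along the axis. The following lemma turns such families into learning problems.

\begin{lemma}\label{l:cost}
Let $\cZ$ and $W$ be separable Hilbert spaces and $\Omega:\cZ\times W\to[0,\infty)$. Assume: (a) $\nabla\Omega$ is $C_2$-Lipschitz and $\Omega\le(C_2/\alpha)\|\nabla_w\Omega\|^2$, where $\alpha\in(0,1/2]$; (b) $\Omega(0,0)=0$ and every $\Omega(\zeta,\cdot)$ has a zero; (c) $Z$ is a closed subset of the ball of radius $4$ in $\cZ$. Then
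\[
c(z,f):=\frac1{8+C_2}\Big(\frac12\|\zeta-z\|^2+\Omega(\zeta,w)\Big),\qquad f=(\zeta,w)\in\cH:=\cZ\times W,
\]
satisfies Assumption~\ref{a:main} with $\kappa=C_0/\alpha$, where $C_0$ depends only on $C_2$. If $P$ has mean $\bar z$, then $S_P=\{(\bar z,w):\Omega(\bar z,w)=0\}$.
\end{lemma}

\noindent\textbf{Proof.} By (b), $\Delta_P=F/(8+C_2)$ with $F:=\frac12\|\zeta-\bar z\|^2+\Omega$. This gives (C3) and the formula for $S_P$, and (C1) is immediate. A nonnegative function with $C_2$-Lipschitz gradient satisfies $\|\nabla\Omega\|^2\le2C_2\Omega$. Since $\zeta-\bar z=\nabla_\zeta F-\nabla_\zeta\Omega$,
\[
F\le\|\nabla_\zeta F\|^2+(2C_2+1)\Omega\le\|\nabla_\zeta F\|^2+\frac{(2C_2+1)C_2}{\alpha}\|\nabla_wF\|^2,
\]
which gives (C2). \eop

\subsection{Proof of Theorem~\ref{t:lower}}

Let $\alpha:=C_0/\kappa\le1/2$, where $C_0$ is supplied by Lemma~\ref{l:cost}. This is not circular, because the constant $C_2$ obtained below is absolute. We proceed in three steps.

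\medskip
\underline{Step 1}. We wind $\R^n$ into a unit ball. Let $\cZ_n$ be the RKHS of the Gaussian kernel $K_u(u'):=e^{-\|u-u'\|^2/2}$ on $\R^n$. Then $\|K_u\|=1$ and $\|K_u-K_{u'}\|\le\|u-u'\|$. A derivative of order $j\le3$ of $u\mapsto K_u$ along unit vectors has squared norm at most $15$, the sixth moment of a standard normal variable. So the derivatives of order at most three of any $h\in\cZ_n$ have operator norm at most $4\|h\|$.

Let $U$ be the set of $\zeta\in\cZ_n$ with $\|\zeta-K_{u_0}\|<1/100$ for some $u_0$. Such a function satisfies $\zeta(u_0)>0.99$. It is below $0.98$ outside the ball of radius $1/4$ around $u_0$, and $\nabla^2\zeta\preceq-0.8I$ inside this ball. Hence it has a unique maximizer $u(\zeta)$. By the implicit function theorem,
\[
Du(\zeta)h=-\big(\nabla^2\zeta(u(\zeta))\big)^{-1}\nabla h(u(\zeta)),
\]
so the first two derivatives of $u(\cdot)$ are bounded on $U$ by absolute constants. Since $\|\zeta-K_u\|^2=\|\zeta\|^2+1-2\zeta(u)$, the point $K_{u(\zeta)}$ is the nearest to $\zeta$ among all $K_u$. The squared distance has gradient $2(\zeta-K_{u(\zeta)})$ on $U$. Composing it with a fixed cutoff, we obtain $\sigma:\cZ_n\to[0,1]$ which vanishes at every $K_u$, equals $1$ at distance at least $1/200$ from these points, and has its first two derivatives bounded by absolute constants.

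\medskip
\underline{Step 2}. We define the cost. With $E$, $D$ and $W=W_n$ from Proposition~\ref{p:helix}, set
\[
\Omega_n(\zeta,w):=E\big(\sigma(\zeta),(t,x-u(\zeta),y)\big)=E(1,w)+D\big(\sigma(\zeta),(t,x-u(\zeta),y)\big)
\]
for $\zeta\in U$, and $\Omega_n(\zeta,w):=E(1,w)$ otherwise. The two formulas agree where $\sigma=1$. Since $\nabla D$ is bounded and Lipschitz, the chain rule shows that $\nabla\Omega_n$ is $C$-Lipschitz. Proposition~\ref{p:helix}(ii) and (iii) show that $\Omega_n$ satisfies conditions (a) and (b) of Lemma~\ref{l:cost}, uniformly in $n$.

Let $\cZ:=\bigoplus_n\cZ_n$ and $W:=\bigoplus_nW_n$ be the Hilbert sums, and let $\Omega:=\sum_n\Omega_n(\zeta_n,w_n)$. The series converges because $\Omega_n$ and $\nabla\Omega_n$ vanish at the origin, and condition (a) passes to the sum. So does (b), since for given $\zeta$ we can take $w_n=0$ for all but finitely many $n$. We apply Lemma~\ref{l:cost} with $Z$ the unit ball of $\cZ$.

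\medskip
\underline{Step 3}. We bound the modulus. Fix an $\epsilon$-accurate estimator and $\delta\in(0,1]$. We may assume $\epsilon\le1$ and $\varpi(\delta)<\infty$. Write $\nu_z$ for the law of the estimator under the Dirac measure at $z$. Subdividing the segment from $0$ to $z$ gives $\dK(\nu_z,\nu_0)\le\lceil1/\delta\rceil\varpi(\delta)$. By Markov's inequality there is a number $M_0$ such that
\[
\nu_z\{\|f\|\le M_0\}\ge0.99,\qquad\forall z\in Z.
\]
Choose $n\ge1600(M_0+1)^2/\delta^2$. For $u\in\{0,\delta\}^n$, let $z_u\in Z$ have $n$th component $K_u$ and all other components zero. For the Dirac measure at $z_u$, the component $w_n$ of every minimizer has the form $(0,\tilde x,\gamma(\tilde x-u))$.

For $i\le n$, let $\mathcal A(u,i)$ be the closed set of all $f$ whose component $w_n=(t,x,y)$ satisfies
\begin{equation}\label{eq:event}
\|x-\tilde x\|\le\epsilon,\qquad\|y-\gamma(\tilde x-u)\|\le\epsilon
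\end{equation}
for some $\tilde x\in\R^n$ with $|\tilde x_i|\le\delta/4$. If $f$ is within $\epsilon$ of the solution set and $\|f\|\le M_0$, then \eqref{eq:event} holds for some $\tilde x$ of norm at most $M_0+1$. At most $n/100$ of its coordinates exceed $\delta/4$ in absolute value. Therefore
\[
\frac1n\sum_{i=1}^n\nu_{z_u}(\mathcal A(u,i))\ge0.74\cdot0.99\ge0.73,\qquad\forall u\in\{0,\delta\}^n.
\]
Averaging over the edges of the cube, we find vertices $u,u'$ differing exactly in a coordinate $i$ with $\nu_{z_u}(\mathcal A(u,i))+\nu_{z_{u'}}(\mathcal A(u',i))\ge1.46$. Under any coupling $(f,f')$ of the two laws, both events occur with probability at least $0.46$. In that case the $i$th coordinates of $\tilde x-u$ and $\tilde x'-u'$ differ by at least $\delta/2$, and Proposition~\ref{p:helix}(i) gives $\|f-f'\|\ge c_1(\delta/2)^\alpha-2\epsilon$. As $\|z_u-z_{u'}\|\le\delta$,
\[
\varpi(\delta)\ge0.46\big(c_1(\delta/2)^\alpha-2\epsilon\big)\ge\tfrac14c_1\delta^\alpha-\epsilon.
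\]
This proves \eqref{eq:lower} with $c_0:=c_1/9$. The last assertion follows by taking $\delta=(2\epsilon/c_0)^{1/\alpha}$. \eop

\section{Single data perturbation and rate of convergence}\label{s:single}

Theorem~\ref{t:lower} uses data of unbounded dimension in order to cover estimators that remain random in the limit. For selections, and for estimators that converge to a selection, three data values suffice. Following the definition of the influence function in \cite{Ham74,StC08}, we measure the sensitivity of a selection $T$ to a single data point by
\[
\overline{\rm IF}(z;T,P):=\limsup_{s\downarrow0}\frac{\|T((1-s)P+s\delta_z)-T(P)\|}{s},
\]
where $\delta_z$ is the Dirac measure. This is the norm of the influence function whenever the latter exists.

\begin{theorem}[Data with three values]\label{t:three}
The constants in Theorem~\ref{t:lower} can be chosen so that, for every $\kappa\ge2C_0$, there is a cost function satisfying Assumption~\ref{a:main} on a set $Z$ of three points for which the following assertions hold for every selection $T$.
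\begin{itemize}
\item[\rm(i)] For each $\delta\in(0,1]$, there are $P,Q$ with $\dK(P,Q)\le\delta$ and $\|T(P)-T(Q)\|\ge c_0\delta^{C_0/\kappa}$.
\item[\rm(ii)] If $T$ is continuous, then $\sup_{z,P}\overline{\rm IF}(z;T,P)=\infty$.
\item[\rm(iii)] If an estimator with sample size $N$ satisfies $\nu_P\{\|f-T(P)\|\le\epsilon\}\ge3/4$ for all $P$, then $\epsilon\ge c_0N^{-C_0/(2\kappa)}$.
\end{itemize}
\end{theorem}

Continuous selections do exist, by Theorem~\ref{t:upper}. So in the global Lipschitz theorem of \cite{ZXS24}, a continuous branch and an error bound cannot take the place of the second order hypotheses. In Part (iii), the selection may be chosen to suit the estimator and may depend on $N$. By \eqref{eq:hausdorff}, every empirical minimizer in this example lies within $O(\kappa/\sqrt N)$ of $S_P$ in expectation. Thus $O(\kappa^2/\epsilon^2)$ samples suffice to come within $\epsilon$ of the solution set, whereas $\epsilon^{-\Theta(\kappa)}$ samples are necessary and sufficient to concentrate within $\epsilon$ of one solution.

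\medskip
\noindent\textbf{Proof of Theorem~\ref{t:three}.} Apply Proposition~\ref{p:helix} with $n=1$ and $\alpha=C_0/\kappa$. Let $V_\vartheta$ be the operator of multiplication by $e^{\ii\vartheta(\omega-\lfloor\omega\rfloor)}$ on $\cY$. These operators form a unitary group whose generator has norm at most $1$, and $V_{2\pi}y=\gamma(2\pi)y$. Let $\sigma:\R^2\to[0,1]$ be a fixed smooth function which vanishes on the unit circle and equals $1$ at distance at least $1/2$ from it. For $\zeta\in\R^2\setminus\{0\}$ with polar angle $\vartheta$, define
\[
\Omega(\zeta,w):=E\big(\sigma(\zeta),(t,x-\vartheta,V_{-\vartheta}y)\big)=E(1,w)+D\big(\sigma(\zeta),(t,x-\vartheta,V_{-\vartheta}y)\big),
\]
and put $\Omega(0,w):=E(1,w)$. By Proposition~\ref{p:helix}(v), the value does not change when $2\pi$ is added to $\vartheta$. The last term vanishes unless $1/2\le\|\zeta\|\le3/2$ and $\|y\|\le C_1$, and on that set the substitution has bounded first and second derivatives. So $\Omega$ satisfies conditions (a) and (b) of Lemma~\ref{l:cost} with an absolute constant.

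Let $Z=\{z^1,z^2,z^3\}$ consist of the vertices of an equilateral triangle centred at $0$ with $\|z^i\|=4$, and take the cost given by the lemma. For $\|z\|=1$, the distribution with mean $z$ has weights
\begin{equation}\label{eq:weights}
\tfrac13+\tfrac1{24}\langle z,z^i\rangle\ge\tfrac16,\qquad i=1,2,3.
\end{equation}
Let $J\ge7$ be an integer and $h:=2\pi/J$. For $j=0,\dots,J$, let $P^j$ have mean $(\cos jh,\sin jh)$. By \eqref{eq:weights},
\begin{equation}\label{eq:close}
\dK(P^j,P^{j+1})\le2h,\qquad\chi^2(P^j\,\|\,P^{j+1})\le h^2/4,\qquad P^{j+1}\ge(1-h)P^j.
\end{equation}

Write $T(P^j)=(\zeta_j,0,x_j,y_j)$. Then $\zeta_j$ is the mean of $P^j$, and $y_j=V_{jh}\gamma(x_j-jh)$. Since $P^J=P^0$, we have $x_J=x_0$, so the increments of $x_j-jh$ add up to $-2\pi$. One of them has absolute value at least $h$. For this index $\|y_{j+1}-y_j\|\ge c_1h^\alpha-h$, while $\|\zeta_{j+1}-\zeta_j\|\ge h/2$. Hence
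\begin{equation}\label{eq:jump}
\|T(P^{j+1})-T(P^j)\|\ge c_1h^\alpha/3\qquad\text{for some }j.
\end{equation}

Part (i). Take $J=\lceil4\pi/\delta\rceil$, so that $\delta/3\le h\le\delta/2$, and use \eqref{eq:close} and \eqref{eq:jump}.

Part (ii). Suppose that the supremum is $L<\infty$. The continuous path $s\mapsto T((1-s)P+s\delta_z)$ has upper right speed at most $L/(1-s)$, so it is $2L$-Lipschitz on $[0,1/2]$. By \eqref{eq:close}, $P^{j+1}=(1-h)P^j+\sum_is_i\delta_{z^i}$ with $s_i\ge0$ and $\sum_is_i=h$. For $h\le1/4$, we can therefore pass from $P^j$ to $P^{j+1}$ by three such mixtures, with proportions at most $2s_i$. This gives $\|T(P^{j+1})-T(P^j)\|\le4Lh$, which contradicts \eqref{eq:jump} for small $h$.

Part (iii). We use Le Cam's two-point argument. Take $J=\lceil2\pi\sqrt N\rceil$, so that $1/2\le h\sqrt N\le1$. By \eqref{eq:close} and Pinsker's inequality, the total variation distance between $\nu_{P^j}$ and $\nu_{P^{j+1}}$ is at most $\sqrt{Nh^2/8}<1/2$. The closed balls of radius $\epsilon$ around $T(P^j)$ and $T(P^{j+1})$ must then intersect. Now \eqref{eq:jump} gives $\epsilon\ge c_1N^{-\alpha/2}/9$. \eop

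\section{Concluding remarks}\label{s:conclusion}

We have determined the order of statistical robustness that the P\L\ inequality guarantees. With a Lipschitz Hessian, the gradient flow estimator is Lipschitz continuous even when solutions are not isolated. With only a Lipschitz gradient, the best H\"older exponent is $\Theta(1/\kappa)$ and the best rate of convergence to a solution is $N^{-\Theta(1/\kappa)}$. The gradient flow attains both orders.

The results have limitations. Our constant $C_0$ is very large, so the lower bounds describe the growth in $\kappa$ and give no information for moderate values. The exact exponent remains open. The hypothesis space in our examples is infinite-dimensional, and we do not know how the exponent depends on a finite dimension. Finally, the examples use a specially designed penalty. It would be interesting to know whether a comparable loss of regularity occurs in models used in practice, such as networks with piecewise smooth activations.

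\appendix

\section{A regularized squared distance}

We use the following instance of the Lasry--Lions regularization \cite{LaL86}.

\begin{lemma}\label{l:LL}
Let $M$ be a nonempty subset of a Hilbert space whose intersections with closed balls are compact, and let
\[
G(w):=\max_v\Big\{\tfrac12\dist(v,M)^2-\|v-w\|^2\Big\}.
\]
Then $\frac12\dist(w,M)^2\le G(w)\le\dist(w,M)^2$, and $\nabla G$ is $2$-Lipschitz. Given $w$, put $\xi:=\nabla G(w)$ and $v:=w+\xi/2$. There is a probability measure $\mu$, carried by the points of $M$ nearest to $v$, whose mean is $v-\xi$. Moreover
\begin{equation}\label{eq:Gvar}
\dist(v,M)^2=\|\xi\|^2+\Var\mu,\qquad G(w)=\tfrac14\|\xi\|^2+\tfrac12\Var\mu,
\end{equation}
where $\Var$ denotes the mean squared distance from the mean.
\end{lemma}

\noindent\textbf{Proof.} The lower bound comes from $v=w$ and the upper bound from $\dist(v,M)\le\dist(w,M)+\|v-w\|$. The function
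\[
\varphi(v):=\max_{p\in M}\{\langle v,p\rangle-\tfrac12\|p\|^2\}=\tfrac12\|v\|^2-\tfrac12\dist(v,M)^2
\]
is convex. Locally the maximum runs over a compact set, so by Danskin's formula $\partial\varphi(v)$ is the closed convex hull of the nearest points. This is the set of means of probability measures on them.

We have $G(w)=\|w\|^2-e(2w)$, where $e(u):=\min_v\{\varphi(v)+\frac12\|v-u\|^2\}$ is the Moreau envelope. If $v$ is the minimizer for $u=2w$, then $\bar p:=2w-v=\nabla e(2w)$ belongs to $\partial\varphi(v)$, and $\nabla G(w)=2w-2\bar p=v-\bar p$. Since $\nabla e$ is firmly nonexpansive, $I-2\nabla e$ is nonexpansive, so $\nabla G$ is $2$-Lipschitz. Integrating $\|v-p\|^2$ with respect to $\mu$ gives \eqref{eq:Gvar}. \eop

\section{A clustering inequality}

\begin{lemma}\label{l:cluster}
Let $\psi$ be concave and nondecreasing on $[0,\infty)$, with $u/(1+u)\le\psi(u)\le u$. Let $X,X'$ be bounded iid random vectors in $\R^n$ with $\bbe\min\{1,\|X-X'\|^2\}\le10^{-8}$. Then there is $x_*\in\R^n$ such that
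\[
\bbe\,\psi(\|X-x_*\|^2)\le\tfrac23\,\bbe\,\psi(\|X-X'\|^2),\qquad\|x_*-\bbe X\|^2\le\tfrac14\Var X.
\]
\end{lemma}

\noindent\textbf{Proof.} By Markov's inequality, some ball $\mathbb B$ of radius $1/400$ contains $X$ with probability $p\ge0.99$. Let $\bbe_{\mathbb B}$ be the expectation conditional on $X\in\mathbb B$, and put $x_*:=\bbe_{\mathbb B}X$. On this event $\|X-x_*\|\le1/200$.

Fix $x\in\R^n$. If $\|x-x_*\|\le0.1$, then the bounds on $\psi$ give
\[
\bbe_{\mathbb B}\psi(\|X-x\|^2)\ge0.9\,\bbe_{\mathbb B}\|X-x\|^2\ge0.9\big[\psi(\|x-x_*\|^2)+\bbe_{\mathbb B}\psi(\|X-x_*\|^2)\big].
\]
Otherwise $\|X-x\|\ge0.95\|x-x_*\|$ when $X\in\mathbb B$, and concavity gives $\bbe_{\mathbb B}\psi(\|X-x\|^2)\ge0.9\,\psi(\|x-x_*\|^2)$. Adding the contributions of the event that both of $X,X'$ lie in $\mathbb B$ and of the two events that exactly one does, we obtain
\[
\bbe\,\psi(\|X-X'\|^2)\ge1.8\,p\,\bbe\,\psi(\|X-x_*\|^2).
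\]
Finally, $p\|x_*-\bbe X\|=\|\bbe[(X-\bbe X)\mathbf 1_{X\notin\mathbb B}]\|\le0.1\sqrt{\Var X}$. \eop

\section{Proof of Proposition~\ref{p:helix}}\label{app:helix}

The distance to a rough helix has spurious critical points between distant parts of the helix. We therefore add a height variable, at which the helix is progressively smoothed. A point that is undecided between several parts will be pushed upwards until the ambiguity disappears, and a decided point will be pushed downwards. The main task is to show that these two forces never balance.

Fix $\eta:=10^{-11}$ and $Y:=10/\eta$. Let $A$ be a large absolute constant, to be chosen last, and set
\[
\Lambda:=A/\sqrt\alpha,\qquad B:=A\,4^{1/\alpha}.
\]
The constants implicit in $O(\cdot)$ do not depend on $A$, $\alpha$ or $n$.

\medskip
\underline{Step 1}. \emph{The smoothed helices.} Let
\[
k(u):=(1+u)^\alpha-u^\alpha=\int_0^\infty e^{-\lambda u}\,\pi(d\lambda),\qquad\pi(d\lambda):=\frac{\alpha(1-e^{-\lambda})}{\Gamma(1-\alpha)\lambda^{1+\alpha}}\,d\lambda.
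\]
Since $k(0)=1$, $\pi$ is a probability measure. Let $\lambda$ have law $\pi$ and, given $\lambda$, let $\omega$ be centred normal with covariance $2\lambda B^{-2}I_n$. Let $\cY$ be the complex $L_2$ space of $(\lambda,\omega)$, and put $\Phi(a,\theta):=e^{-a\lambda+\ii\langle\omega,\theta\rangle}$ for $a\ge0$ and $\theta\in\R^n$. Then $\|\Phi\|\le1$, $\gamma=\Phi(0,\cdot)$ and
\begin{equation}\label{eq:kernel}
\langle\Phi(a,\theta),\Phi(\tilde a,\tilde\theta)\rangle=k\big(a+\tilde a+\|\theta-\tilde\theta\|^2/B^2\big).
\end{equation}
The function $k$ is decreasing, and $2(1-k(u))\ge2(u^\alpha-\alpha u)\ge u^\alpha$ for $u\le1$. Since $B^\alpha\le4\sqrt A$, assertion (i) holds with $c_1=1/(4\sqrt A)$.

The function $m:=-k'$ is positive and decreasing, and
\[
m(u)=\alpha(1-\alpha)\int_0^1(u+s)^{\alpha-2}ds=\alpha u^{\alpha-1}\Big[1-\Big(\frac u{1+u}\Big)^{1-\alpha}\Big].
\]
These formulas give, for $u>0$ and $q\ge1$,
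\begin{equation}\label{eq:m}
q^{-2}\le\frac{m(qu)}{m(u)}\le q^{-1/2},\qquad m(u)\le\alpha u^{\alpha-1},\qquad m(u)\ge\frac\alpha6u^{\alpha-1}\ \text{ if }u\le2.
\end{equation}
Also $k''(u)\le\alpha u^{\alpha-2}$.

Let $\chi(s)$ equal $0$ for $s\le0$, $s$ on $[0,\frac12]$, $s-(s-\frac12)^2$ on $[\frac12,1]$, and $\frac34$ for $s\ge1$. It is concave on $[0,\infty)$ and continuously differentiable away from $0$. Put $a(s):=\chi(s)^{2/\alpha}$, so that $a'=2a\chi'/(\alpha\chi)$ for $s>0$. From \eqref{eq:m} and $\|\partial_a\Phi\|^2=k''(2a)$ we obtain, for $s>0$,
\begin{equation}\label{eq:a}
\|\partial_s\Phi(a(s),\theta)\|\le\frac2{\sqrt\alpha},\qquad0\le a'(s)m(a(s))\le2s,\qquad a'(s)m(2a(s))\ge\frac s6\ \text{ if }s\le\frac12.
\end{equation}

\medskip
\underline{Step 2}. \emph{A function that vanishes on the helix.} Let
\[
\Psi(s,\theta):=(\Lambda s,\theta,\Phi(a(s),\theta))\in W,\qquad M:=\Psi(\R\times\R^n),
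\]
and let $G$ be given by Lemma~\ref{l:LL}. For $w=(t,x,y)$, put $\tau:=t/\Lambda$ and $\rho:=\sqrt{\tau^2+\|y\|^2}$. We have $G\le\dist(w,M)^2\le(\|y\|+1)^2$. Moving $y$ radially outwards by $(\|y\|-1)_+$ in the definition of $G$ gives $G\ge(\|y\|-1)_+^2$. Together with the formula for the mean of $\mu$, this yields
\begin{equation}\label{eq:far}
\big|\sqrt G-\|y\|\big|\le1,\qquad\|\nabla_yG-2y\|\le2.
\end{equation}
Fix a smooth nonincreasing $b:\R\to[0,1]$ with $b=1$ on $(-\infty,1]$, $b=0$ on $[2,\infty)$ and $|b'|\le2$. Define
\[
\widetilde G:=\|y\|^2+b(\rho/Y)(G-\|y\|^2),\qquad r:=\sqrt{\widetilde G+\tau^2},\qquad g:=r-(1-\eta)\tau.
\]
Then $|r-\rho|\le1$ and $\eta r\le g\le2r$. So $g$ vanishes exactly when $t=0$ and $w\in M$, that is, when $t=0$ and $y=\gamma(x)$. In Steps 3 to 6 we prove that
\begin{equation}\label{eq:slope}
\|\nabla g(w)\|>\frac{\eta}{2\Lambda}\qquad\text{whenever }g(w)>0.
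\end{equation}
Suppose that \eqref{eq:slope} fails at $w$. Let $\xi=(\xi_1,\xi_2,\xi_3)$, $v=(v_1,v_2,v_3)$ and $\mu$ be as in Lemma~\ref{l:LL}. We regard $\mu$ as the law of a random pair $(s,\theta)$, and let $(\tilde s,\tilde\theta)$ be an independent copy.

\medskip
\underline{Step 3}. \emph{The case $\rho>Y$.} If $\rho\ge2Y$, then $g=\rho-(1-\eta)\tau$. Its gradient in $(\tau,y)$ has norm at least $\eta$, so $\|\nabla g\|\ge\eta/\Lambda$, a contradiction.

Let $Y<\rho<2Y$. Then $\|\nabla_y\widetilde G\|=2r\|\nabla_yg\|\le1$ for large $A$. By \eqref{eq:far}, $2\|y\|\le3+(2/Y)(2\|y\|+1)$. Hence $\|y\|\le2$, $G\le9$ and $|\tau|\ge Y-2$. By \eqref{eq:Gvar}, the points carrying $\mu$ lie within distance $9$ of $w$, so they have $|s|>1$. There $a(s)$ is locally constant, and nearness to $v$ forces $\Lambda s=v_1$. Thus $\xi_1=0$ and $|\partial_\tau\widetilde G|\le10/Y$. Since $|\tau|\le r\le|\tau|+3$, the number $\partial_\tau r=(\tau+\frac12\partial_\tau\widetilde G)/r$ is within $4/(Y-2)<\eta/2$ of $1$ or of $-1$. Hence $|\partial_\tau g|>\eta/2$, again a contradiction.

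\medskip
\underline{Step 4}. \emph{The balance of vertical forces.} From now on $\rho\le Y$. Then $\widetilde G$ and $G$ agree to first order at $w$, and $0<r\le Y+1$. We have
\[
\nabla g=\Big(\frac1\Lambda\Big[\frac{\tau+\Lambda\xi_1/2}{r}-(1-\eta)\Big],\ \frac{\xi_2}{2r},\ \frac{\xi_3}{2r}\Big).
\]
Since $|\tau|\le r$, the failure of \eqref{eq:slope} implies
\begin{equation}\label{eq:small}
|\tau+\Lambda\xi_1/2-(1-\eta)r|\le\eta r/2,\qquad|\xi_1|\le4r/\Lambda,\qquad\|\xi_2\|,\|\xi_3\|\le r/\Lambda.
\end{equation}
Define the upward force by $F(s,\theta):=0$ for $s\le0$ and
\[
F(s,\theta):=a'(s)\int\Big[m(2a(s))-m\big(a(s)+a(\tilde s)+\|\theta-\tilde\theta\|^2/B^2\big)\Big]\,\mu(d\tilde s,d\tilde\theta)
\]
for $s>0$. By \eqref{eq:a}, $|F|\le2s_+$. Since $v_3=\bbe\,\Phi(a(s),\theta)+\xi_3$, formula \eqref{eq:kernel} shows that for $s\ne0$,
\[
\tfrac12\partial_s\|\Psi(s,\theta)-v\|^2=\Lambda(\Lambda s-v_1)-F(s,\theta)-\langle\partial_s\Phi(a(s),\theta),\xi_3\rangle.
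\]
The last term is at most $2r/A$ in absolute value. Every point carrying $\mu$ is nearest to $v$, and so satisfies
\begin{equation}\label{eq:foc}
|\Lambda(\Lambda s-v_1)-F(s,\theta)|\le2r/A.
\end{equation}
At $s=0$ this follows by approaching $0$ from both sides, because $F$ tends to $0$ there.

Now $\Lambda(\Lambda s-v_1)=\Lambda^2(s-\tau)-\Lambda\xi_1/2$. So \eqref{eq:foc} gives $\Lambda^2|s-\tau|\le6r+2|s-\tau|$, and hence
\begin{equation}\label{eq:spread}
|s-\tau|\le12r/\Lambda^2=12\alpha r/A^2\qquad\mu\text{-almost surely}.
\end{equation}
The mean of $\Lambda s-v_1$ is $-\xi_1$. Averaging \eqref{eq:foc} and using \eqref{eq:small}, we get, with $\bar F:=\bbe F(s,\theta)$,
\begin{equation}\label{eq:balance}
|\tau-\bar F/2-(1-\eta)r|\le(\eta/2+1/A)\,r.
\end{equation}
Since $|\bar F|/2\le\tau_++O(r/A^2)$, it follows that $\tau\ge r/3$ for large $A$. Put $a_0:=a(\tau)>0$. By \eqref{eq:spread} and the concavity of $\chi$,
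\begin{equation}\label{eq:ratio}
a(s)/a_0=\big(1+O(\alpha/A^2)\big)^{2/\alpha}=1+O(A^{-2})\qquad\mu\text{-almost surely}.
\end{equation}

\medskip
\underline{Step 5}. \emph{The measure $\mu$ is clustered.} Set
\[
X:=\frac{\theta}{B\sqrt{2a_0}},\qquad X':=\frac{\tilde\theta}{B\sqrt{2a_0}},\qquad\Sigma:=\bbe\min\{1,\|X-X'\|^2\},\qquad\psi(u):=\int_0^u\frac{m(2a_0(1+q))}{m(2a_0)}\,dq.
\]
By \eqref{eq:m}, $(1+u)^{-2}\le\psi'(u)\le(1+u)^{-1/2}$. So $\psi$ satisfies the hypotheses of Lemma~\ref{l:cluster}, and
\[
\tfrac14\min\{1,u\}\le1-\psi'(u)\le2\min\{1,u\}.
\]
By \eqref{eq:m} and \eqref{eq:ratio},
\[
\bar F=\bbe\Big[a'(s)\,m(2a(s))\big(1-\psi'(\|X-X'\|^2)+O(A^{-2})\big)\Big].
\]
By \eqref{eq:a} and \eqref{eq:spread}, the factor $a'(s)m(2a(s))$ lies in $[0,3r]$, and it is at least $r/20$ if $\tau\le1/4$. Therefore
\begin{equation}\label{eq:force}
|\bar F|\le6r\Sigma+O(r/A^2),\qquad\bar F\ge r\Sigma/80-O(r/A^2)\ \text{ if }\tau\le1/4.
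\end{equation}
We claim that $\Sigma\le10^{-8}$ for large $A$. From \eqref{eq:balance} and $\tau\le r$ we have $\bar F\le3\eta r+2r/A$. If $\tau\le1/4$, then \eqref{eq:force} gives $\Sigma\le240\eta+O(1/A)$. If $\tau>1/4$, then $B^2a_0\ge A^2$, while $\Var\theta\le2G\le2(Y+1)^2$ by \eqref{eq:Gvar}, so $\Sigma\le\Var\theta/(B^2a_0)=O(A^{-2})$. The claim follows.

\medskip
\underline{Step 6}. \emph{A clustered measure is almost a point.} Take $x_*$ from Lemma~\ref{l:cluster}, and put
\[
\theta_*:=B\sqrt{2a_0}\,x_*,\qquad I:=\bbe\,\psi(\|X-X'\|^2),\qquad I_*:=\bbe\,\psi(\|X-x_*\|^2)\le\tfrac23I,\qquad\ell^2:=2a_0m(2a_0).
\]
By \eqref{eq:m}, $\ell^2\ge\alpha\chi(\tau)^2/6$. Since $\tau\ge r/3$ and $r\le Y+1$, this gives $\alpha r^2=O(\ell^2)$.

We compare each nearest point $\Psi(s,\theta)$ with the competitor $\Psi(s,\theta_*)$:
\begin{equation}\label{eq:compare}
0\le\bbe\big[\|\Psi(s,\theta_*)-v\|^2-\|\Psi(s,\theta)-v\|^2\big].
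\end{equation}
The first components cancel. Since $v_2=\bbe\theta+\xi_2$ and $\|\theta_*-\bbe\theta\|^2\le\frac14\Var\theta$, the second components contribute
\[
\|\theta_*-\bbe\theta\|^2-2\langle\xi_2,\theta_*-\bbe\theta\rangle-\Var\theta\le\|\xi_2\|^2-\tfrac12\Var\theta.
\]
The third components $\Phi:=\Phi(a(s),\theta)$ and $\Phi_*:=\Phi(a(s),\theta_*)$ have equal norms, so they contribute $2\bbe\langle\Phi-\Phi_*,\bbe\Phi+\xi_3\rangle$. By \eqref{eq:m} and \eqref{eq:ratio}, for all $u\ge0$,
\[
k\big(a(s)+a(\tilde s)\big)-k\big(a(s)+a(\tilde s)+2a_0u\big)=\big(1+O(A^{-2})\big)\ell^2\psi(u),
\]
and the same holds with $\tilde s$ replaced by $s$. For large $A$, formula \eqref{eq:kernel} then yields
\[
2\bbe\langle\Phi-\Phi_*,\bbe\Phi\rangle=2\ell^2\big(I_*-I+O(A^{-2})I\big)\le-\tfrac12\ell^2I,\qquad\bbe\|\Phi-\Phi_*\|^2\le2\ell^2I.
\]
So the third components contribute at most $-\frac12\ell^2I+3\|\xi_3\|\ell\sqrt I\le-\frac14\ell^2I+9\|\xi_3\|^2$. Inserting these bounds in \eqref{eq:compare} and using \eqref{eq:small}, we obtain
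\begin{equation}\label{eq:gap}
\tfrac14\ell^2I+\tfrac12\Var\theta\le10r^2/\Lambda^2=10\alpha r^2/A^2.
\end{equation}

This has two consequences. First, $\Sigma\le2I=O(A^{-2})$, so $\bar F=O(r/A^2)$ by \eqref{eq:force}. Second, \eqref{eq:gap}, \eqref{eq:spread} and \eqref{eq:a} give
\[
\Var\mu\le\bbe\|\Psi(s,\theta)-\Psi(\tau,\theta_*)\|^2=O(r^2/A^2).
\]
Hence $G=O(r^2/A^2)$ by \eqref{eq:Gvar}, and $\tau=\sqrt{r^2-G}=r(1-O(A^{-2}))$. Substituting in \eqref{eq:balance} gives $\eta\le\eta/2+O(1/A)$. We fix $A$ so large that all the preceding estimates hold and this inequality is false. This proves \eqref{eq:slope}.

\medskip
\underline{Step 7}. \emph{The function $E$.} Let $\sigma_0:=2(2Y+1)$, and define
\[
E(\sigma,w):=h(\sigma,w)_+^2,\qquad h(\sigma,w):=g(w)-\sigma\sigma_0\,b(g(w)/\sigma_0).
\]
Since $b$ is nonincreasing, \eqref{eq:slope} gives $\|\nabla_wE\|\ge2\sqrt E\,\|\nabla g\|\ge\eta\sqrt E/\Lambda$ wherever $E>0$. Thus $E\le A^2\eta^{-2}\alpha^{-1}\|\nabla_wE\|^2$.

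Next we check smoothness. On $\{\rho\le2Y\}$, the function $G-\|y\|^2$ and its gradient are bounded by absolute constants, by \eqref{eq:Gvar} and \eqref{eq:far}. So $r^2$ has a $C$-Lipschitz gradient on $W$. Being nonnegative, it satisfies $\|\nabla(r^2)\|\le Cr$. It follows that $g$ is $C$-Lipschitz and that $\nabla g$ has local Lipschitz modulus at most $C/g$ on $\{g>0\}$. The same two bounds hold for $h$ and $\nabla h$, because the cutoff term vanishes for $g\ge2\sigma_0$. As $h_+\le g$, the gradient $\nabla E=2h_+\nabla h$ has local Lipschitz modulus at most $C$ on $\{g>0\}$, and $\|\nabla E\|\le Cg$. On $\{g=0\}$ we have $\nabla E=0$, since $E\le g^2$. So $\nabla E$ has pointwise Lipschitz modulus at most $C$ on the whole convex domain, and is $C$-Lipschitz. This proves (ii).

We have $E(\sigma,\cdot)\le E(0,\cdot)=g^2$, and the zeros of $g$ were found in Step 2. If $\rho\le2Y$, then $g\le\sigma_0$ and $E(1,w)=0$. This proves (iii). If $\rho\ge2Y$, then $g=\rho-(1-\eta)\tau$. Hence $E(1,w)$ depends only on $(t,\|y\|)$. The difference $D$ vanishes for $g\ge2\sigma_0$, and $g\ge\eta(\|y\|-1)$. Together with $\|\nabla E\|\le Cg$, this proves (iv). Finally, for $x_0\in\R^n$ the isometry $(t,x,y)\mapsto(t,x+x_0,\gamma(x_0)y)$ preserves $M$, $t$ and $\|y\|$, which proves (v). \eop

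\begin{thebibliography}{99}
\small

\bibitem{Ahn22} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir, Reproducibility in optimization: theoretical framework and limits, arXiv:2202.04598, 2022.

\bibitem{BCR26} N. Boumal, C. Criscitiello and Q. Rebjock, Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.

\bibitem{ChP18} Z. Charles and D. Papailiopoulos, Stability and generalization of learning algorithms that converge to global optima, \emph{International Conference on Machine Learning}, 2018.

\bibitem{CCL09} F. Chazal, D. Cohen-Steiner and A. Lieutier, A sampling theory for compact sets in Euclidean space, \emph{Discrete Comput. Geom.}, 41, 2009.

\bibitem{Fal83} K. J. Falconer, Differentiation of the limit mapping in a dynamical system, \emph{J. London Math. Soc.}, 27, 1983.

\bibitem{GuX21} S. Guo and H. Xu, Statistical robustness in utility preference robust optimization models, \emph{Math. Program.}, 190, 2021.

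\bibitem{GXZ23} S. Guo, H. Xu and L. Zhang, Statistical robustness of empirical risks in machine learning, \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{HaC11} R. Hable and A. Christmann, On qualitative robustness of support vector machines, \emph{J. Multivariate Anal.}, 102, 2011.

\bibitem{Ham71} F. R. Hampel, A general qualitative definition of robustness, \emph{Ann. Math. Statist.}, 42, 1971.

\bibitem{Ham74} F. R. Hampel, The influence curve and its role in robust estimation, \emph{J. Amer. Statist. Assoc.}, 69, 1974.

\bibitem{KNS16} H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition, \emph{ECML PKDD}, 2016.

\bibitem{LaL86} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, \emph{Israel J. Math.}, 55, 1986.

\bibitem{LZB22} C. Liu, L. Zhu and M. Belkin, Loss landscapes and optimization in over-parameterized non-linear systems and neural networks, \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.

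\bibitem{vNS41} J. von Neumann and I. J. Schoenberg, Fourier integrals and metric geometry, \emph{Trans. Amer. Math. Soc.}, 50, 1941.

\bibitem{Pol63} B. T. Polyak, Gradient methods for the minimisation of functionals, \emph{USSR Comput. Math. Math. Phys.}, 3, 1963.

\bibitem{ReB25} Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, \emph{Math. Program.}, 2025.

\bibitem{Rob80} S. M. Robinson, Strongly regular generalized equations, \emph{Math. Oper. Res.}, 5, 1980.

\bibitem{StC08} I. Steinwart and A. Christmann, \emph{Support Vector Machines}, Springer, 2008.

\bibitem{VSSK26} S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren, Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity, arXiv:2606.11431, 2026.

\bibitem{YFL23} P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak--{\L}ojasiewicz functions, \emph{Conference on Learning Theory}, 2023.

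\bibitem{ZXS24} S. Zhang, H. Xu and H. Sun, Statistical robustness of kernel learning estimator with respect to data perturbation, arXiv:2406.10555, 2024.

\end{thebibliography}

\end{document}
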